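\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ap}{\mathit{AP}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\game}{\mathcal{G}_{\mathcal{K},\varphi}}
\newcommand{\dirs}{\mathbb{D}}
\newcommand{\quant}{\mathsf{Q}}
\newcommand{\Pex}{\mathbb{P}_\exists}
\newcommand{\traces}{\mathit{Traces}}
\newcommand{\Str}{\mathit{Str}}
\newcommand{\init}{\mathit{init}}
\newcommand{\wins}{\mathit{wins}(\Pex,\game)}
\newcommand{\ltlN}{\mathsf{X}\,}
\newcommand{\ltlG}{\mathsf{G}\,}
\newcommand{\ltlF}{\mathsf{F}\,}

\begin{document}

\title{On Trace Quantifiers, Strategy Quantifiers, and the Soundness of Games under Partial Information}
\author{Claude}
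\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beutner and Finkbeiner associate a multiplayer game under partial information with every Kripke structure and every HyperLTL formula.
Their main theorem states that the formula holds whenever the players of the existential quantifiers win as a coalition.
They prove it by simulating the winning strategies to construct Skolem functions.
In this paper, we give a simpler proof of the same theorem, for arbitrary quantifier prefixes, that uses neither simulation nor Skolem functions.
We observe that a player who changes strategy can produce any trace of the system and cannot affect the traces quantified earlier.
Every trace quantifier can therefore be replaced by a quantifier over strategies, and soundness becomes an instance of the rule that $\exists\forall$ implies $\forall\exists$.
Completeness for $\exists^*\forall^*$ formulas is then immediate, and a similar replacement shows that prophecy variables on universally quantified traces are sound.
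\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{hyperproperty} \cite{CS08} is a requirement on how the executions of a system relate to one another.
The logic HyperLTL \cite{CFKMRS14} states such requirements by placing trace quantifiers in front of an LTL formula.
For a system with a secret input $h$ and an output $o$, for instance,
\[
\exists \pi_1. \forall \pi_2. \exists \pi_3.\ \ltlG(o_{\pi_1} \leftrightarrow o_{\pi_3}) \land \ltlG(h_{\pi_2} \leftrightarrow h_{\pi_3})
\]
says that some output sequence is compatible with every possible sequence of secrets.
Formulas of this kind are hard to check, since the standard algorithm complements an automaton at each quantifier alternation \cite{FRS15}.

\paragraph*{Game-based Verification}
An alternative is to let players build the traces one state at a time.
For $\forall^*\exists^*$ formulas, a two-player game suffices \cite{CFST19,BF22}.
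Beutner and Finkbeiner \cite{BF25} handle arbitrary prefixes by introducing one player per quantifier and hiding from each player all traces that are quantified later.
Their main result is \emph{soundness}: if the existential players win together, the system satisfies the formula \cite[Thm.~1]{BF25}.

\paragraph*{Soundness via Skolem Functions}
The proof in \cite{BF25} translates strategies into witnesses.
It reads each winning strategy as a function on observation classes, runs this function on growing prefixes of given paths to define a Skolem function, and then matches every tuple of paths allowed by the Skolem functions with a play of the game.

\paragraph*{Quantifying over Strategies}
We show that this translation is unnecessary.
Fix strategies for all players and let player $p$ alone change strategy.
Then the first $p-1$ traces stay as they are, while the $p$th trace ranges over all traces of the system.
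Quantifying over the strategy of player $p$ is thus the same as quantifying over the $p$th trace.
Consequently, the formula $\quant_1 \pi_1 \ldots \quant_n \pi_n.\, \psi$ holds \emph{if and only if}
\[
\quant_1 \sigma_1 \ldots \quant_n \sigma_n.\ \text{the play of $(\sigma_1,\ldots,\sigma_n)$ is winning}.
\]
The statement that the existential players win is this same sentence with all existential quantifiers moved to the front.
It is therefore at least as strong, which proves soundness (Section~\ref{sec:game}).

\paragraph*{Completeness and Prophecy Variables}
The other two theorems of \cite{BF25} follow from the same viewpoint.
For an $\exists^*\forall^*$ formula no quantifier has to move, so the game is complete (Section~\ref{sec:ea}).
Prophecy variables amount to another change of the range of each quantifier (Section~\ref{sec:proph}).
The game and all three theorems are due to Beutner and Finkbeiner.
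Our contribution is the proofs, together with the equivalence displayed above.

\paragraph*{Proofs}
The appendix contains complete proofs.
The proof of the main theorem is Appendix~\ref{app:sound}, and it uses no result of \cite{BF25}.

\section{Preliminaries}\label{sec:prelim}

We use the definitions of \cite{BF25}.

\paragraph*{Kripke Structures}
Let $\ap$ be a finite set of atomic propositions.
A Kripke structure $\K = (S, s_\init, \dirs, \kappa, \ell)$ has a finite set $S$ of states, an initial state $s_\init \notin S$, and a finite nonempty set $\dirs$ of directions.
With $\hat S := S \uplus \{s_\init\}$, its transition function is $\kappa : \hat S \times \dirs \to S$ and its labeling is $\ell : \hat S \to 2^\ap$.
A sequence $d_0 d_1 \cdots \in \dirs^\omega$ \emph{generates} the path $\tau$ with $\tau(0) = s_\init$ and $\tau(i+1) = \kappa(\tau(i), d_i)$, and the trace $\ell(\tau(0))\,\ell(\tau(1))\cdots$.
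The set of all traces generated in this way is $\traces(\K)$.

\paragraph*{HyperLTL}
Throughout, we fix $\K$ and a formula
\[
\varphi = \quant_1 \pi_1 \ldots \quant_n \pi_n.\ \psi,
\]
where $n \geq 1$, each $\quant_p$ is $\forall$ or $\exists$, and $\psi$ is an LTL formula over the indexed propositions $a_{\pi_p}$ with $a \in \ap$ and $1 \leq p \leq n$.
We write $\mathsf{X}$, $\mathsf{F}$, and $\mathsf{G}$ for \emph{next}, \emph{eventually}, and \emph{globally}.
Let $\varphi_p$ be $\varphi$ without its first $p$ quantifiers, so $\varphi_0 = \varphi$ and $\varphi_n = \psi$.

The \emph{zip} of traces $t_1, \ldots, t_n$ is the word whose $i$th letter is $\{a_{\pi_p} \mid 1 \leq p \leq n,\ a \in t_p(i)\}$.
We write $(t_1, \ldots, t_n) \models_\K \varphi_n$ if the zip satisfies $\psi$.
For $1 \leq p \leq n$, we write $(t_1, \ldots, t_{p-1}) \models_\K \varphi_{p-1}$ if
\begin{equation}\label{eq:sem}
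\quant_p\, t \in \traces(\K).\ (t_1, \ldots, t_{p-1}, t) \models_\K \varphi_p.
\end{equation}
Finally, $\K \models \varphi$ means that the empty tuple satisfies $\varphi_0$.

\paragraph*{Deterministic Parity Automata}
A deterministic parity automaton has a finite state set $Q$, an initial state $q_0$, a transition function $\delta$, and a coloring $c : Q \to \mathbb{N}$.
It accepts a word if the least color that recurs infinitely often on its run is even.
For every LTL formula, some such automaton accepts exactly the models of the formula \cite{Piterman07}.
We fix an automaton $\A_\psi = (Q, q_0, \delta, c)$ for $\psi$.

\section{Game-Based Verification Beyond $\forall^*\exists^*$}\label{sec:game}

\subsection{The Verification Game}

The game maintains $n$ copies of $\K$, and player $p$ steers copy $p$.

\begin{definition}[$\game$, \cite{BF25}]\label{def:game}
The players are $1, \ldots, n$.
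\begin{itemize}
\item The vertices are the tuples $\langle s_1, \ldots, s_n, q, p\rangle$ with $s_j \in \hat S$, $q \in Q$, and $1 \leq p \leq n$.
Such a vertex belongs to player $p$ and has color $c(q)$.
\item The initial vertex is $\langle s_\init, \ldots, s_\init, q_0, 1\rangle$.
\item At this player's vertex $\langle s_1, \ldots, s_n, q, p\rangle$, player $p$ picks a direction $d$.
This replaces $s_p$ by $\kappa(s_p, d)$ and passes the turn to $p+1$, or to $1$ if $p = n$.
If $p = 1$, it also replaces $q$ by
\[
\delta\big(q, \{a_{\pi_j} \mid 1 \leq j \leq n,\ a \in \ell(s_j)\}\big),
\]
where the $s_j$ are the states before the move.
\item Two vertices are indistinguishable for player $p$, written $v \sim_p v'$, if they belong to the same player and agree on $s_1, \ldots, s_p$.
\end{itemize}
\end{definition}

\paragraph*{Strategies and Plays}
Two finite vertex sequences are related by $\sim_p$ if they have equal length and are related position by position.
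A \emph{strategy} for player $p$ assigns a direction to each finite sequence ending in a vertex of $p$, and assigns equal directions to $\sim_p$-related sequences.
Let $\Str_p$ be the set of these strategies.

A \emph{global strategy} $\sigma = (\sigma_1, \ldots, \sigma_n)$ determines a unique infinite play $\rho_\sigma$ from the initial vertex.
The play is \emph{even} if the least color that recurs infinitely often on it is even.
Let $\Pex := \{p \mid \quant_p = \exists\}$.
This coalition wins, written $\wins$, if
\begin{equation}\label{eq:wins}
\exists (\sigma_p)_{p \in \Pex}.\ \forall (\sigma_p)_{p \notin \Pex}.\ \rho_\sigma \text{ is even},
\end{equation}
where each $\sigma_p$ ranges over $\Str_p$.

\paragraph*{Traces of a Play}
Round $i \geq 0$ of a play starts at position $in$, and player $p$ moves at position $in + p - 1$.
Let $t_p(\sigma)$ be the sequence whose $i$th letter is the label of copy $p$ at the start of round $i$ of $\rho_\sigma$.
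This is the trace of $\K$ generated by the directions that player $p$ picks.
We abbreviate
\[
T_p(\sigma) := \big(t_1(\sigma), \ldots, t_p(\sigma)\big),
\]
with $T_0(\sigma)$ the empty tuple.
The automaton enters the argument only through the following bookkeeping fact.

\begin{lemma}\label{lem:even}
For every global strategy $\sigma$, the play $\rho_\sigma$ is even if and only if $T_n(\sigma) \models_\K \psi$.
\end{lemma}

\subsection{Trace Quantifiers as Strategy Quantifiers}

We write $\sigma[p \mapsto \alpha]$ for $\sigma$ with its $p$th component replaced by $\alpha$.
The next lemma describes what such a change does to the first $p$ traces.

\begin{lemma}\label{lem:dev}
Let $\sigma$ be a global strategy and $p$ a player.
\begin{enumerate}
\item[(a)] For all $\alpha \in \Str_p$, we have $T_{p-1}(\sigma[p \mapsto \alpha]) = T_{p-1}(\sigma)$.
\item[(b)] For all $t \in \traces(\K)$, some $\alpha \in \Str_p$ satisfies $t_p(\sigma[p \mapsto \alpha]) = t$.
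\end{enumerate}
\end{lemma}

Part (a) holds because the earlier players cannot see the change.
Part (b) holds because a player may ignore all observations and follow a fixed sequence of directions.
The later traces may well change, but they are about to be quantified anyway.

\begin{example}\label{ex:full}
We revisit an example from \cite{BF25}.
Let $\K$ allow the proposition $a$ to be set freely from position $2$ on, and let
\[
\varphi = \exists \pi_1. \forall \pi_2.\ (\ltlN\ltlN\ltlN a_{\pi_1}) \leftrightarrow (\ltlN\ltlN a_{\pi_2}).
\]
This formula is false in $\K$.
Under full information, player $1$ would nevertheless win by copying in round $2$ what player $2$ did in round $1$.
Here part (a) fails, as a change of $\sigma_2$ now alters the first trace.
\end{example}

Applying Lemma~\ref{lem:dev} once per quantifier gives an exact description of the HyperLTL semantics inside the game.

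\begin{theorem}\label{thm:exact}
For every quantifier prefix, $\K \models \varphi$ if and only if
\begin{equation}\label{eq:exact}
\quant_1 \sigma_1 \in \Str_1 \ldots \quant_n \sigma_n \in \Str_n.\ \rho_\sigma \text{ is even}.
\end{equation}
\end{theorem}

\subsection{Soundness}

Statements \eqref{eq:wins} and \eqref{eq:exact} differ only in the order of their quantifiers, and \eqref{eq:wins} makes all existential choices first.
This yields the main theorem of \cite{BF25}.

\begin{theorem}\label{thm:sound}
For every Kripke structure $\K$ and every HyperLTL formula $\varphi$, if $\wins$, then $\K \models \varphi$.
\end{theorem}

\begin{remark}
The proofs do not use that $S$ or $\dirs$ is finite, and they use the parity condition only through Lemma~\ref{lem:even}.
They thus also apply to infinite-state systems and to any property of $n$-tuples of traces in place of $\psi$, provided that a play counts as won exactly when its traces have that property.
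\end{remark}

\section{Completeness for $\exists^*\forall^*$}\label{sec:ea}

By Theorem~\ref{thm:exact}, the game misses a true formula precisely when the existential quantifiers in \eqref{eq:exact} cannot be moved to the front.

\begin{example}
Take $\K$ as in Example~\ref{ex:full} and the formula $\forall \pi_1. \exists \pi_2.\, \ltlG\ltlF(a_{\pi_2} \leftrightarrow \ltlN a_{\pi_1})$, which holds in $\K$ although player $2$ loses the game \cite{BF22,BF25}.
In \eqref{eq:exact}, $\sigma_2$ is chosen after $\sigma_1$, which already determines the whole first trace.
In \eqref{eq:wins}, one $\sigma_2$ has to serve for all $\sigma_1$, and player $1$ can contradict each of its predictions.
\end{example}

If the existential quantifiers are at the front already, nothing is lost.
We recover \cite[Thm.~2]{BF25}.

\begin{theorem}\label{thm:complete}
If $\varphi$ has an $\exists^*\forall^*$ prefix, then $\wins$ if and only if $\K \models \varphi$.
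\end{theorem}

\section{Prophecy Variables}\label{sec:proph}

Prophecy variables \cite{AL88,CFST19,BF22} reduce incompleteness by making the universal players announce facts about the future.

\subsection{Prophecies and Partial Information}

For each $p$ with $\quant_p = \forall$, let $\Xi_p$ be a finite set of LTL formulas over the propositions $a_{\pi_j}$ with $a \in \ap$ and $j \leq p$.
For $\quant_p = \exists$, let $\Xi_p := \emptyset$.
Let $P$ consist of one fresh proposition $x^\xi$ for each formula $\xi$ in these sets.

The structure $\K^P$ has states $S \times 2^P$, initial state $s_\init$, and directions $\dirs \times 2^P$.
Direction $(d, A)$ leads from $(s, A')$ to $(\kappa(s,d), A)$ and from $s_\init$ to $(\kappa(s_\init, d), A)$.
State $(s, A)$ is labeled $\ell(s) \cup A$, and $s_\init$ keeps its label.
The traces of $\K^P$ are thus the traces of $\K$ with arbitrary subsets of $P$ added at the positions $i \geq 1$.

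The announcements on $\pi_p$ are correct if
\[
C_p := \ltlN\ltlG \bigwedge_{\xi \in \Xi_p} \big( (x^\xi)_{\pi_p} \leftrightarrow \xi \big)
\]
holds.
The modified formula is
\[
\varphi^{P,\Xi} := \quant_1 \pi_1 \ldots \quant_n \pi_n.\ (C_1 \land \cdots \land C_n) \to \psi.
\]
For strictly alternating prefixes, this is the construction of \cite{BF25}, with $\mathsf{X}\,\mathsf{G}$ distributed over the conjunction.

\subsection{Soundness}

The premise $C_p$ mentions no trace after $\pi_p$, so it merely restricts the range of the $p$th quantifier.
After erasing $P$, the restricted range is again all of $\traces(\K)$.
This gives \cite[Thm.~3]{BF25}.

\begin{theorem}\label{thm:proph}
For $\Xi$ and $P$ as above, $\K \models \varphi$ if and only if $\K^P \models \varphi^{P,\Xi}$.
\end{theorem}

Together with Theorem~\ref{thm:sound}, a win of $\Pex$ in the game for $\K^P$ and $\varphi^{P,\Xi}$ proves $\K \models \varphi$.

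\section{Related Work}\label{sec:related}

\paragraph*{Game-based Verification}
The two-player game for $\forall^*\exists^*$ goes back to Coenen et al.~\cite{CFST19}, and Beutner and Finkbeiner \cite{BF22} made it complete with $\omega$-regular prophecies.
The closest work to ours is \cite{BF25}, whose theorems we reprove.
The strategy in Lemma~\ref{lem:dev}(b), which follows a fixed path, appears there in the proof of completeness for $\exists^*\forall^*$.
We use it for every player, universal or existential.
Winter and Zimmermann \cite{WZ25} give a similar game under hierarchical information for HyperQPTL, and obtain completeness for arbitrary prefixes through prophecies, which we do not address.

\paragraph*{Soundness Proofs}
Skolem functions underlie the development in \cite{WZ25} and the soundness proofs in \cite{BF25} and in the planning encoding of \cite{BF24}.
For two quantifiers in HyperATL$^*$, it is shown in \cite{BF21} that winning on two copies in parallel implies winning on them in sequence, by building new strategies from the given ones.
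Our proof builds nothing from the winning strategies.
Its one induction over time, in Lemma~\ref{lem:dev}(a), compares two plays of the same game.

\paragraph*{Strategy Logics}
Letting strategy quantifiers stand in for quantifiers over infinite sequences is a known idea.
Mogavero et al.~\cite{MMPV14} use it to reduce quantified propositional temporal logic to strategy logic.
The closest relative of Theorem~\ref{thm:exact} that we know is the encoding in \cite{BF25kr} of HyperSL into strategy logic with imperfect information, which also works on a self-composition and keeps the order of quantifiers.
There, each strategy observes a single copy.
In $\game$, players react to the earlier copies, and Lemma~\ref{lem:dev} shows that this does not disturb the correspondence.

\section{Conclusion}

We have shown that a HyperLTL formula is equivalent to the sentence obtained by quantifying, in the same order, over strategies in the game of Beutner and Finkbeiner.
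Soundness of the game for all prefixes, and completeness for $\exists^*\forall^*$, follow by comparing two quantifier orders.
The argument does not change the game or the cost of solving it.
Since it needs only the two parts of Lemma~\ref{lem:dev} and a winning condition that reflects the body, it also indicates what to check when the game is adapted to other system models.

\appendices

\section{Soundness}\label{app:sound}

\begin{proof}[Proof of Lemma~\ref{lem:even}]
The automaton state changes only in the first move of a round, and in round $i$ it reads the $i$th letter of the zip of $T_n(\sigma)$.
The play thus traverses the run of $\A_\psi$ on this zip, repeating each entry finitely often.
So the same colors recur infinitely often in the play and in the run.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
(a) Assume $p > 1$, as otherwise there is nothing to show.
We prove by induction on the length that the prefixes of $\rho_\sigma$ and $\rho_{\sigma[p \mapsto \alpha]}$ are $\sim_{p-1}$-related.
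Both plays start in the same vertex, and in each step the same player $j$ moves in both.
If $j \geq p$, the move does not touch copies $1, \ldots, p-1$.
If $j < p$, the two prefixes are also $\sim_j$-related, so $\sigma_j$ picks the same direction in both plays, and copy $j$ moves to the same state.
In either case, copies $1, \ldots, p-1$ still agree after the move.

(b) Let $d_0 d_1 \cdots$ generate $t$, and set $\alpha(v_0 \cdots v_m) := d_{\lfloor m/n \rfloor}$.
This is a strategy, since it depends only on the length of its argument.
It picks $d_i$ in round $i$, so $t_p(\sigma[p \mapsto \alpha]) = t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:dev}, as $\alpha$ ranges over $\Str_p$, the tuple $T_p(\sigma[p \mapsto \alpha])$ ranges over exactly the extensions of $T_{p-1}(\sigma)$ by one trace of $\K$.
By \eqref{eq:sem}, for every $\sigma$ and $p$ we therefore have
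\begin{multline*}
T_{p-1}(\sigma) \models_\K \varphi_{p-1} \iff \\
\quant_p\, \alpha \in \Str_p.\ T_p(\sigma[p \mapsto \alpha]) \models_\K \varphi_p.
\end{multline*}
Start from any global strategy and apply this equivalence for $p = 1, \ldots, n$ in turn.
The first left-hand side is $\K \models \varphi$.
After $n$ steps every component has been overwritten, and we arrive at
\[
\quant_1 \sigma_1 \ldots \quant_n \sigma_n.\ T_n(\sigma_1, \ldots, \sigma_n) \models_\K \psi.
\]
By Lemma~\ref{lem:even}, this is \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Take strategies $(\sigma_p)_{p \in \Pex}$ as in \eqref{eq:wins}, and use them for the existential quantifiers of \eqref{eq:exact}, regardless of the universal choices.
Then \eqref{eq:exact} holds, so $\K \models \varphi$ by Theorem~\ref{thm:exact}.
\end{proof}

\section{Completeness for $\exists^*\forall^*$}

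\begin{proof}[Proof of Theorem~\ref{thm:complete}]
For an $\exists^*\forall^*$ prefix, \eqref{eq:wins} and \eqref{eq:exact} are the same statement.
Now apply Theorem~\ref{thm:exact}.
\end{proof}

\section{Prophecies}

\begin{proof}[Proof of Theorem~\ref{thm:proph}]
For $u \in \traces(\K^P)$, let $\bar u \in \traces(\K)$ result from erasing $P$, and extend this notation to tuples.
Let $\varphi'_p$ be $\varphi^{P,\Xi}$ without its first $p$ quantifiers.
Call a $p$-tuple $U$ of traces of $\K^P$ \emph{truthful} if it satisfies $C_1 \land \cdots \land C_p$.
We show for $p = n, \ldots, 0$ and all $p$-tuples $U$ that
\[
U \models_{\K^P} \varphi'_p \iff \big(U \text{ is truthful} \Rightarrow \bar U \models_\K \varphi_p\big).
\]
The case $p = 0$ is the theorem.
The case $p = n$ holds by definition, as $\psi$ does not mention $P$.

Assume the claim for $p$, and let $U$ be a $(p-1)$-tuple.
Then $U \models_{\K^P} \varphi'_{p-1}$ is equivalent to
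\begin{equation}\label{eq:step}
\quant_p\, u.\ \big((U,u) \text{ is truthful} \Rightarrow (\bar U, \bar u) \models_\K \varphi_p\big),
\end{equation}
where $u$ ranges over the nonempty set $\traces(\K^P)$.
If $U$ is not truthful, then no $(U,u)$ is, so \eqref{eq:step} is true, as required.

Now let $U$ be truthful, and let $R$ be the set of all $u$ such that $(U,u)$ is truthful.
Then \eqref{eq:step} is equivalent to
\[
\quant_p\, u \in R.\ (\bar U, \bar u) \models_\K \varphi_p.
\]
For $\quant_p = \forall$ this is immediate, and for $\quant_p = \exists$ it holds because $\Xi_p = \emptyset$ and so $R = \traces(\K^P)$.
Moreover, every $t \in \traces(\K)$ equals $\bar u$ for some $u \in R$: for each $\xi \in \Xi_p$, add $x^\xi$ at those positions $i \geq 1$ at which $\xi$ holds on $(\bar U, t)$.
This satisfies $C_p$, since $\xi$ does not mention $P$.
Hence $\bar u$ ranges over exactly $\traces(\K)$, and \eqref{eq:step} is equivalent to $\bar U \models_\K \varphi_{p-1}$.
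\end{proof}

\end{document}
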